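\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Err}{\mathcal E}
\newcommand{\order}{\mathcal O}
\newcommand{\otil}{\widetilde{\mathcal O}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\argmin}{\operatorname*{arg\,min}}
\DontPrintSemicolon
\SetKwInput{KwInput}{Input}

\title{Optimism Without Hints: Minimax Regret for Predictable Losses\\ in Adversarial Multi-Armed Bandits}
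\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With full information, any forecaster of the next loss vector with total squared error $E$ yields regret of order $\sqrt E$. A bandit learner cannot run the forecaster, because she sees only one loss per round. \citet{zhang2026} recently showed that the guarantee nevertheless survives for the forecaster that repeats the last loss. We determine what happens for arbitrary forecasters. Suppose that each of $K$ arms is forecast from its own last $n$ losses, by any rule. For $E\ge1$, the minimax regret over $T$ rounds against oblivious losses is
\[
\widetilde\Theta\Bigl(\min\bigl\{\sqrt{KT},\ n^2K+\sqrt{nKE}\bigr\}\Bigr).
\]
One algorithm attains this rate without knowing $E$ or $n$, and it can learn the forecaster from any countable family. For stable forecasters the bound improves to $\otil(nK+\sqrt{KE})$. Forecasters that read the losses of other arms behave differently. For fixed $K$ and $n$, their minimax regret is of order $\sqrt E$, $(TE)^{1/4}$ or $\sqrt T$, up to logarithms, according to whether the Lipschitz constant is below, at or above one.
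\end{abstract}

\section{Introduction}

In an adversarial multi-armed bandit, loss vectors $\ell_1,\dots,\ell_T\in[0,1]^K$ are fixed in advance and hidden from the learner. She plays one arm per round and sees only its loss. Her regret to the best arm is $\widetilde\Theta(\sqrt{KT})$ in the worst case \citep{auer2002}, and much work has gone into doing better on regular sequences.

Under full information, one principle covers many kinds of regularity. Let $m_t$ be any forecast of $\ell_t$ computed from $\ell_1,\dots,\ell_{t-1}$, and let $\Err=\sum_t\|\ell_t-m_t\|_\infty^2$. The optimistic algorithms of \citet{rakhlin2013} have regret $\otil(1+\sqrt{\Err})$. Thus the learner pays only for the unpredictable part of the losses, whether the predictable part is a trend, a season, an autoregression or a nonlinear dynamical law.

The principle extends to bandits if $m_t$ is handed to the learner as a hint \citep{rakhlin2013,wei2018}. A forecast computed from past losses, however, depends on entries she never saw. \citet[Section~3]{rakhlin2013} pointed out this obstacle for linear bandits and asked which forecasts can be recovered from bandit feedback. Progress has come one forecaster at a time. \citet{hazan2011} had handled the running mean. The forecast $m_t=\ell_{t-1}$, whose error is the second-order path length $Q_{\infty,2}$, was left open by \citet{wei2018} and \citet{bubeck2019}. \citet{zhang2026} settled it with regret $\otil(K+\sqrt{KQ_{\infty,2}})$. We address the general question behind these results.

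\begin{center}
\emph{For which forecasters does the optimistic guarantee survive bandit feedback, and at what price?}
\end{center}

\paragraph{Contributions.}
Call a forecaster \emph{own-history with memory $n$} if it predicts each arm from the last $n$ losses of that arm. The rule may be discontinuous and may change with the arm and the round. Call it \emph{joint} if it may read the last $n$ losses of all arms. Table~\ref{tab:results} lists our results.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Forecaster with memory $n$ & Upper bound & Lower bound & Theorem\\
\midrule
own-history, arbitrary & $n^2K+\sqrt{nKE}$ & $n^2K+\sqrt{nKE}$ & \ref{thm:upper}, \ref{thm:lower}\\
own-history, bounded gain & $nK+\sqrt{KE}$ & $\sqrt{KE}$ & \ref{thm:stable}\\
joint, $1$-Lipschitz & $K\sqrt n\,(TE)^{1/4}$ & $\sqrt K\,(TE)^{1/4}$ & \ref{thm:joint}\\
joint, $L$-Lipschitz, fixed $L>1$ & $\sqrt{KT}$ & $\sqrt{KT}$ & \ref{thm:joint}\\
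\bottomrule
\end{tabular}
\caption{Minimax regret when $\Err\le E$, up to logarithmic factors and capped at $\sqrt{KT}$.}
\label{tab:results}
\end{table}

The first row is the main result. Every own-history forecaster with finite memory can be exploited, and the rate is tight in all four parameters. Memory costs a factor $\sqrt n$ and an additive $n^2K$, neither of which occurs when hints are supplied. In particular, an almost perfect forecaster can be worthless once its memory reaches order $(T/K)^{1/4}$.

The case $n=1$, $m_t=\ell_{t-1}$ recovers the theorem of \citet{zhang2026} with a short proof. It also removes the extra factor $\sqrt{\log T}$ that he pays when $Q_{\infty,2}$ is unknown. The second row covers seasonal forecasts, moving averages and autoregressions with summable coefficients. The last two rows show that the own-history assumption cannot be dropped.

Our learner never estimates the vector $m_t$. She draws two independent arms $I,J$ from her current distribution $x$ and stays on $I$ long enough to compute its forecast. She then uses the forecast of $I$ as a baseline for the loss of $J$. This baseline can be very poor, but
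\begin{equation}\label{eq:identity}
\E(\ell_{t,J}-m_{t,I})^2=\E(\ell_{t,I}-m_{t,I})^2+2\Cov_x(m_t,\ell_t).
\end{equation}
If she instead leaves $I$ for $J$ with probability $\gamma m_{t,I}$, her expected loss changes by exactly $-\gamma\Cov_x(m_t,\ell_t)$. Mixing the two moves cancels the covariance and leaves only the forecast error.

\paragraph{Related work.}
Optimistic bounds under full information were developed in \citep{chiang2012,rakhlin2013,steinhardt2014}. \citet{cutkosky2019} obtains them by betting on the correlation between hint and loss, which is a full-information relative of \eqref{eq:identity}. Bandit results for general hints \citep{rakhlin2013,wei2018,wei2020} assume that the hints are observed. Without that assumption, the known adversarial bounds of this kind concern variance \citep{hazan2011,bubeck2018} and path length \citep{wei2018,bubeck2019,yu2026,zhang2026}. We know of no earlier such bound for general nonlinear forecasters, and of no lower bound in terms of their memory.

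We borrow several ideas. Repeating the last arm with a loss-dependent probability is due to \citet{bubeck2019}. \citet{zhang2026} saw that the resulting bias must be computed exactly, with its sign, to get a second-order bound. Our log-barrier update follows \citet{wei2018}, and learning the forecaster by exponential weights follows \citet{rakhlin2013}. The main lower bound combines secret sharing \citep{shamir1979} with noise common to all arms, a device used by \citet{gerchinovitz2016}. Section~\ref{sec:joint} runs the halving algorithm \citep{littlestone1988} at many scales, in the spirit of \citet{liu2021}.

\section{Notations and Problem Setting}\label{sec:setting}

\paragraph{Notation.}
Throughout, $K,T\ge2$ and $\Lambda\triangleq K\log T>1$. The simplex is $\Delta_K$, with vertices $e_1,\dots,e_K$. For $x\in\Delta_K$ and $v,w\in\R^K$, we write $\Var_x(v)$ and $\Cov_x(v,w)$ for the variance of $v_I$ and the covariance of $v_I$ and $w_I$ when $I\sim x$. We let $\Psi(x)=-\sum_i\log x_i$ and denote its Bregman divergence by $D_\Psi$. The symbols $\order$ and $\Omega$ hide absolute constants, and a tilde also hides logarithms.

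\paragraph{Problem setting.}
The losses $\ell_t\in[0,1]^K$ are oblivious. In round $t$ the learner plays $I_t$ and observes $c_t=\ell_{t,I_t}$. Her regret is
\[
\Reg_T\triangleq\max_{i\in[K]}\E\Bigl[\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,i})\Bigr].
\]
An \emph{own-history forecaster} $M$ with memory $n\ge1$ is a family of maps $M_{t,i}:[0,1]^n\to[0,1]$. Its forecasts and its error are
\[
m_{t,i}=M_{t,i}(\ell_{t-n,i},\dots,\ell_{t-1,i}),
\qquad
\Err(M)\triangleq\sum_{t=n+1}^T\|\ell_t-m_t\|_\infty^2 .
\]
Until Section~\ref{sec:joint}, all forecasters are of this kind. The learner is given a countable family $\mathcal M$ of forecasters and a probability distribution $\pi$ on it. A known forecaster is the case $\pi(M)=1$.

We use exponential weights in the following standard form \citep[Section~3.3]{cesa2006}. Suppose targets in $[0,1]^d$ arrive one at a time, and each $M$ predicts each target by a point of $[0,1]^d$. Give $M$ the weight $\pi(M)\exp(-S(M)/(2d))$, where $S(M)$ is its cumulative squared Euclidean error. The cumulative error $\widehat S$ of the weighted average prediction satisfies
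\begin{equation}\label{eq:ew}
\widehat S\le S(M)+2d\log(1/\pi(M))\qquad\text{for every }M\in\mathcal M .
\end{equation}
Indeed, $z\mapsto\exp(-\|y-z\|_2^2/(2d))$ is concave on $[0,1]^d$ for $y\in[0,1]^d$, so the total weight is at most $\exp(-\widehat S/(2d))$.

\paragraph{Lower bound.}
Our lower bounds use the testing argument of \citet{auer2002}.

\begin{lemma}\label{lem:test}
Let $k\ge2$, and let $N_1,\dots,N_k\ge0$ be random variables with sum $H$. If the laws $P_0,\dots,P_k$ satisfy $\sum_{i=1}^k\KL(P_0\|P_i)\le k/8$, then $\frac1k\sum_{i=1}^k\E_i[H-N_i]\ge H/4$.
\end{lemma}

\begin{proof}
By Pinsker's and Jensen's inequalities, the average total variation distance from $P_0$ to $P_i$ is at most $1/4$. Hence $\frac1k\sum_i\E_iN_i\le H/k+H/4\le3H/4$.
\end{proof}

In the \emph{standard instance} with $H\ge k$ rounds, all losses are independent $\Ber(1/2)$, except that one random arm is $\Ber((1-\varepsilon)/2)$ with $\varepsilon=\frac1{12}\sqrt{k/H}$. The divergences sum to at most $\varepsilon^2H$. So the other arms are played at least $H/4$ times in expectation, and the regret is $\Omega(\sqrt{kH})$. Taking $k=K$ and $H=\lfloor E\rfloor$, and appending zero losses, gives regret $\Omega(\sqrt{KE})$ for $K\le E\le T$. Here $\Err(M)\le E$ both for the zero forecaster and for the one that repeats the last loss.

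\section{Arbitrary Own-History Forecasters: Optimism Via Randomly Placed Trials}\label{sec:upper}

The learner runs in phases, each with a fixed learning rate $\eta$ (Algorithm~\ref{alg:phase}). By default she samples from a distribution $x$ and ignores the feedback. At random times she runs a \emph{trial} on two consecutive blocks of $n$ rounds. The first block, $B^-$, supplies the history needed to forecast in the second, $B$. The trial returns an arm $J$, a number $Z$ used to estimate $\ell_B\triangleq\sum_{t\in B}\ell_t$, and a \emph{report} $W\ge0$ of observed forecast error. The phase halts when the reports become too large.

\begin{algorithm}[H]
\caption{One phase}\label{alg:phase}
\KwInput{block length $n$, rate $\eta$, a trial routine}
Set $x=\frac1K\mathbf1$ and reset the forecaster weights to $\pi$\;
Cut the remaining rounds into blocks $B_1,\dots,B_N$ of length $n$, with fewer than $n$ rounds left over\;
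Draw independent fair bits $\zeta_1,\dots,\zeta_N$ and set $A_j=\zeta_j(1-\zeta_{j-1})$ for $2\le j\le N$\;
\While{rounds remain}{
 \eIf{the next round starts a block $B_{j-1}$ with $2\le j\le N$ and $A_j=1$}{
  Run the trial on $(B^-,B)=(B_{j-1},B_j)$ and receive $(J,Z,W)$\;
  Set $\widehat\ell=Ze_J/x_J$ and $x\leftarrow\argmin_{y\in\Delta_K}\bigl(\eta\langle y,\widehat\ell\rangle+D_\Psi(y,x)\bigr)$\;
  \lIf{the reports of this phase sum to more than $\Lambda/\eta^2$}{halt}
 }{Play one round with a fresh arm drawn from $x$\;}
}
\end{algorithm}

Since $A_jA_{j+1}=0$, trials do not overlap. The trial of this section is Algorithm~\ref{alg:trial}. It uses exponential weights with $d=1$ on \emph{examples} $(t,i)$, where the target is $\ell_{t,i}$ and each $M$ predicts its own $m_{t,i}$.

For $t\in B$, let $\widehat m_{t,i}$ be the prediction for $(t,i)$ obtained by starting from the current weights and processing the examples $(s,i)$ with $s\in B$, $s<t$. This defines a vector $\widehat m_t\in[0,1]^K$ that does not depend on the randomness of the trial. The learner can compute $\widehat m_{t,i}$ if she has played $i$ in every earlier round of the trial.

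\begin{algorithm}[H]
\caption{Trial for arbitrary forecasters}\label{alg:trial}
Independently draw $I\sim x$, $J\sim x$, a uniform round $\tau\in B$, and one of the three modes below uniformly\;
Unless stated otherwise, play $I$ throughout $B^-\cup B$, set $Z=W=0$, and leave the weights unchanged\;
\textbf{Measure:} play $J$ in round $\tau$ and set $Z=3n(\ell_{\tau,J}-\widehat m_{\tau,I})$\;
\textbf{Exploit:} play $J$ in round $\tau$ with probability $\gamma\widehat m_{\tau,I}$, where $\gamma=234\eta n^2$\;
\textbf{Audit:} set $W=117n\sum_{t\in B}(\ell_{t,I}-\widehat m_{t,I})^2$ and update the weights with the examples $(t,I)$, $t\in B$\;
Return $(J,Z,W)$\;
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let every forecaster in $\mathcal M$ have memory $n$. Run successive phases of Algorithm~\ref{alg:phase}, with the trial of Algorithm~\ref{alg:trial}, at rates $\eta_0,\eta_0/2,\eta_0/4,\dots$, where $\eta_0=1/(234n^2)$. For every oblivious loss sequence and every $M\in\mathcal M$,
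\begin{equation}\label{eq:upper}
\Reg_T\le\order\Bigl(n^2K\log T+\sqrt{nK\log T\,\bigl(\Err(M)+\log(1/\pi(M))\bigr)}\Bigr).
\end{equation}
\end{theorem}

The memory need not be known either.

\begin{corollary}\label{cor:universal}
Let $\mathcal M$ contain forecasters of arbitrary finite memories. There is an algorithm whose regret is at most $\order(\log T)$ times the right-hand side of \eqref{eq:upper} for every $M\in\mathcal M$, with $n$ the memory of $M$.
\end{corollary}

Giving half of the prior mass to the zero forecaster also ensures regret $\otil(\sqrt{KT})$ on every sequence.

\subsection{Analysis of Algorithm~\ref{alg:phase}}

Define the \emph{excess loss} of a trial by $X\triangleq\sum_{t\in B^-\cup B}(c_t-\inner{x}{\ell_t})$. We call a trial routine \emph{valid at rate $\eta$} if the following hold for every loss sequence and every starting state, with expectations over the randomness of the trial.
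\begin{enumerate}
\item[(V1)] $J\sim x$, and $\E[Z\mid J=i]=\ell_{B,i}-\beta$ for some $\beta$ that does not depend on $i$.
\item[(V2)] $\E X+13\eta\,\E Z^2\le\eta\,\E W$.
\item[(V3)] $\eta n\le1$, $\eta|Z|\le1/2$ and $0\le W\le\eta^{-2}$.
\end{enumerate}
We first analyze one update. We then show that any valid trial gives a phase with regret $\order(\Lambda/\eta)$, however poor the forecasts are. Finally we check that Algorithm~\ref{alg:trial} is valid.

\paragraph{Step 1: control one mirror-descent update.}
This is a standard log-barrier calculation.

\begin{lemma}\label{lem:omd}
Let $x,u\in\Delta_K$ have positive entries, let $\eta|Z|\le1/2$, and let $x'$ be the update of $x$ with $\widehat\ell=Ze_J/x_J$. For every $v\in\R^K$,
\begin{align}
\langle x-u,\widehat\ell\rangle&\le\eta^{-1}\bigl(D_\Psi(u,x)-D_\Psi(u,x')\bigr)+2\eta Z^2,\label{eq:omd}\\
\inner{x'-x}{v}&\le\eta Z^2+\eta\Var_x(v).\label{eq:move}
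\end{align}
\end{lemma}

\begin{proof}
Put $z_i=x'_i/x_i-1$. By optimality, $\eta\widehat\ell_i-1/x'_i+1/x_i$ does not depend on $i$. Multiplying by $x'_i-x_i$ and summing gives
\[
\frac{\|z\|_2^2}{1+\|z\|_2}\le\sum_i\frac{z_i^2}{1+z_i}=-\eta Zz_J\le\eta|Z|\,\|z\|_2 .
\]
Hence $\|z\|_2\le2\eta|Z|$, and $\langle x-x',\widehat\ell\rangle=-Zz_J\le2\eta Z^2$. The three-point identity gives $\eta\langle x'-u,\widehat\ell\rangle\le D_\Psi(u,x)-D_\Psi(u,x')$, and \eqref{eq:omd} follows. For \eqref{eq:move}, use $\sum_ix_iz_i=0$ and $x_i^2\le x_i$ to get
\[
\inner{x'-x}{v}=\sum_ix_iz_i\bigl(v_i-\inner xv\bigr)\le2\eta|Z|\sqrt{\Var_x(v)}\le\eta Z^2+\eta\Var_x(v).\qedhere
\]
\end{proof}

\paragraph{Step 2: bound the regret of one phase.}
A trial that estimates block $j$ must start one block earlier. We therefore analyze the distribution held at that earlier time, and pay for the lag with \eqref{eq:move}.

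\begin{lemma}\label{lem:phase}
Suppose the trial is valid at rate $\eta$. Conditionally on the history before a phase, the expected regret to any fixed arm over the rounds of that phase is at most $10\Lambda/\eta$.
\end{lemma}

\begin{proof}
Give each potential trial $j\in\{2,\dots,N\}$ an independent random seed $\omega_j$. Let $\sigma_j$ be the state after block $j$, consisting of the distribution, the weights and the sum of reports. Here $\sigma_0$ is the initial state, and the state is frozen once the phase halts. Only trials change the state, so $\sigma_j$ is a function of $(\zeta_k,\omega_k)_{k\le j}$.

Let $x_j$ be the distribution in $\sigma_{j-2}$, and let $\chi_j$ indicate that the phase has not halted in $\sigma_{j-2}$. Block $j$ belongs to the phase exactly when $\chi_{j+1}=1$, and the distribution in force during it is $x_{j+1}$. Trial $j$ is run exactly when $a_j\triangleq A_j\chi_j=1$. In that case $A_{j-1}=0$ (with $A_1=a_1=0$), so $x_{j+1}=x_j$.

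Let $(J_j,Z_j,W_j,X_j,\widehat\ell_j)$ be the outcome of trial $j$ from state $\sigma_{j-2}$ with seed $\omega_j$. As the losses are oblivious, this is defined whether or not the trial is run. The bit $A_j$ has mean $1/4$ and is independent of $(\sigma_{j-2},\omega_j)$. Therefore
\begin{equation}\label{eq:thin}
\E[\chi_jF]=4\,\E[a_jF]\qquad\text{for every function $F$ of }(\sigma_{j-2},\omega_j).
\end{equation}

Fix an arm $i$ and put $u=(1-\frac1T)e_i+\frac1{KT}\mathbf1$. Then $D_\Psi(u,\frac1K\mathbf1)=\sum_k\log\frac1{Ku_k}\le\Lambda$. Replacing $e_i$ by $u$ costs at most $1$. The first block and the leftover rounds cost at most $2n$. So the expected regret is at most
\[
1+2n+\E\sum_{j=2}^N\Bigl(\chi_{j+1}\inner{x_{j+1}-u}{\ell_{B_j}}+a_jX_j\Bigr).
\]
Replacing $\chi_{j+1}$ by $\chi_j$ changes at most one summand, by at most $n$. This gives the bound
\begin{equation}\label{eq:decomp}
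1+3n+\E\sum_j\chi_j\inner{x_j-u}{\ell_{B_j}}+\E\sum_j\chi_j\inner{x_{j+1}-x_j}{\ell_{B_j}}+\E\sum_ja_jX_j .
\end{equation}

By (V1), the conditional mean of $\widehat\ell_j$ given $\sigma_{j-2}$ differs from $\ell_{B_j}$ by a multiple of $\mathbf1$. Apply \eqref{eq:thin}, and telescope \eqref{eq:omd} over the trials that are run. The first sum in \eqref{eq:decomp} equals
\[
4\,\E\sum_ja_j\langle x_j-u,\widehat\ell_j\rangle\le\frac{4\Lambda}\eta+8\eta\,\E\sum_ja_jZ_j^2 .
\]

Next, $x_{j+1}\ne x_j$ only if trial $j-1$ is run, and then $x_{j+1}$ is the update of $x_j$ with $\widehat\ell_{j-1}$. By (V1) and Jensen's inequality, $\Var_{x_j}(\ell_{B_j})\le\E[Z_j^2\mid\sigma_{j-2}]$. Hence \eqref{eq:move} and \eqref{eq:thin} bound the second sum by
\[
\eta\,\E\sum_ja_jZ_j^2+\eta\,\E\sum_j\chi_jZ_j^2=5\eta\,\E\sum_ja_jZ_j^2 .
\]

By (V2) and \eqref{eq:thin}, $\E\sum_ja_j(X_j+13\eta Z_j^2)\le\eta\,\E\sum_ja_jW_j$. The halting rule and (V3) give $\sum_ja_jW_j\le(\Lambda+1)/\eta^2\le2\Lambda/\eta^2$. Thus \eqref{eq:decomp} is at most $1+3n+6\Lambda/\eta\le10\Lambda/\eta$.
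\end{proof}

\paragraph{Step 3: cancel the covariance.}

\begin{lemma}\label{lem:valid}
Algorithm~\ref{alg:trial} is valid at every rate $\eta\le1/(234n^2)$.
\end{lemma}

\begin{proof}
We have $\gamma\le1$, $|Z|\le3n$ and $W\le117n^2$. So the trial is well defined and (V3) holds. Averaging over the mode, $\tau$ and $I$ gives $\E[Z\mid J=i]=\sum_{t\in B}(\ell_{t,i}-\inner{x}{\widehat m_t})$, which is (V1). Define
\begin{equation}\label{eq:PhiC}
\Phi\triangleq\sum_{t\in B}\E(\ell_{t,I}-\widehat m_{t,I})^2,
\qquad
C\triangleq\sum_{t\in B}\Cov_x(\widehat m_t,\ell_t).
\end{equation}
Since $I$ and $J$ are independent with the same law, expanding the squares proves \eqref{eq:identity} for any fixed vector in place of $m_t$. Hence $\E Z^2=3n(\Phi+2C)$. Also $\E W=39n\Phi$.

In the measure and audit modes, every arm played has law $x$, so the expected excess loss is zero. In the exploit mode it is
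\begin{equation}\label{eq:exploit}
\frac\gamma n\sum_{t\in B}\E\bigl[\widehat m_{t,I}(\ell_{t,J}-\ell_{t,I})\bigr]=-\frac{\gamma C}n .
\end{equation}
Thus $\E X=-78\eta nC$, and $\E X+13\eta\,\E Z^2=39\eta n\Phi=\eta\,\E W$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Audited examples lie in distinct rounds $t>n$. By \eqref{eq:ew}, the reports of any phase surely sum to at most
\[
\overline W\triangleq117n\bigl(\Err(M)+2\log(1/\pi(M))\bigr).
\]
Let $\eta_*$ be the first rate in the schedule with $\eta_*^2\overline W\le\Lambda$. A phase at this rate never halts. Either $\eta_*=\eta_0$ or $\Lambda/\eta_*\le2(\Lambda\overline W)^{1/2}$. Summing Lemma~\ref{lem:phase} over the phases gives
\begin{equation}\label{eq:doubling}
\Reg_T\le\frac{20\Lambda}{\eta_*}\le\frac{20\Lambda}{\eta_0}+40\sqrt{\Lambda\overline W},
\end{equation}
which is \eqref{eq:upper}.
\end{proof}

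\begin{proof}[Proof of Corollary~\ref{cor:universal}]
In stage $r=0,1,\dots$, run one phase at rate $\eta_r=4^{-r}/234$ for each block length $n'\in\{1,2,4,\dots,2^r\}$. That phase uses the forecasters of memory at most $n'$, with the renormalized prior, and is skipped if there are none. Stage $r$ costs at most $10(r+1)\Lambda/\eta_r$.

Fix $M$ with memory $n$, and let $n'\in[n,2n)$ be a power of two. Let $r$ be the first stage with $2^r\ge n'$ and $2\eta_r^2\overline W\le\Lambda$. The phase of this stage with block length $n'$ never halts, so $\Reg_T\le\order((r+1)\Lambda/\eta_r)$. By minimality of $r$, the quantity $\Lambda/\eta_r$ obeys the bound \eqref{eq:upper}. If $4^r\le T$, then $r+1=\order(\log T)$. Otherwise $\Reg_T\le T\le\Lambda/\eta_r$.
\end{proof}

\section{The Price of Memory: a Matching Lower Bound}\label{sec:lower}

Algorithm~\ref{alg:trial} makes at most one comparison or one bet per block. This looks wasteful, but both terms that it produces are necessary.

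\begin{theorem}\label{thm:lower}
For all $T\ge K\ge2$, $n\ge1$ and $E\ge1$, there is an own-history forecaster $M$ with memory $n$ such that every algorithm, even one that knows $M$ and $E$, has
\[
\Reg_T\ge\Omega\Bigl(\min\bigl\{\sqrt{KT},\ n^2K+\sqrt{nKE}\bigr\}\Bigr)
\]
on some oblivious loss sequence with $\Err(M)\le E$.
\end{theorem}

In the construction, a forecast can be read only after $n$ consecutive plays of one arm. So the learner can switch arms while holding a forecast at most once every $n$ rounds. We make the loss of one arm disagree with the forecast of another with probability about $1/n$. Such a switch is then worth only about $n$ ordinary samples, and the forecasts do not speed up learning.

The disagreement can be produced in two ways. Forecast errors spend $1/n$ of the error budget per round, which leads to $\sqrt{nKE}$. Predictable differences between arms spend no budget, but let the learner earn about $1/n^2$ per round, which leads to $n^2K$.

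\begin{proof}
First let $n<100$, and let $M$ repeat the last loss. If $E\ge K$, use the bound of Section~\ref{sec:setting} with $\min\{E,T\}$ in place of $E$. If $E<K$, give one random arm constant loss $0$ and all others constant loss $1$. This forces regret $\Omega(K)$ with no forecast error. From now on $n\ge100$.

\smallskip\noindent\textbf{Step 1: the instance.}
Choose parameters according to the size of $E$:
\[
\begin{array}{lllll}
\text{(i)}&E\le n^3K:& a=1/n,& b=0,& H=\min\{T,\lfloor10^{-6}n^4K\rfloor\},\\[2pt]
\text{(ii)}&E>n^3K:& a=0,& b=1/n,& H=\min\{T,\lfloor nE/6\rfloor\}.
\end{array}
\]
In both cases $H\ge K$, and it suffices to prove a bound of $\Omega(\sqrt{KH})$. Set $\varepsilon=\frac1{12}\sqrt{K/H}$ and $\delta=10^{-3}/T$.

For $t\le H$ and $k\in[K]$, draw independent bits
\[
z_t\sim\Ber(1/2),\qquad \xi_{t,k}\sim\Ber(a),\qquad \nu_t\sim\Ber(b),\qquad g_t\sim\Ber(\varepsilon).
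\]
Under hypothesis $0$, set $U_{t,k}=z_t\oplus\xi_{t,k}$. Under hypothesis $i\in[K]$, do the same, but overwrite $U_{t,i}$ by $0$ whenever $g_t=1$. In all cases put $Y_{t,k}=U_{t,k}\oplus\nu_t$.

For $n<t\le H$, split $U_{t,k}$ into $n$ shares $s_{t,k,1},\dots,s_{t,k,n}$. These are uniform bits conditioned on having parity $U_{t,k}$, drawn independently for different $(t,k)$. Shares for all other $t$ are zero. The losses are
\[
\ell_{t,k}=\frac12Y_{t,k}+\delta\sum_{p=1}^n2^{-p}s_{t+p,k,p}\quad(t\le H),\qquad \ell_{t,k}=0\quad(t>H).
\]
The values $\ell_{t-n,k},\dots,\ell_{t-1,k}$ determine all shares of $U_{t,k}$. Let $M_{t,k}$ decode them and output $U_{t,k}/2$. For $t>H$, and on inputs not of this form, it outputs $0$. Then
\begin{equation}\label{eq:errbudget}
\Err(M)\le\sum_{t\le H}(\nu_t/2+\delta)^2\le\frac12\sum_{t\le H}\nu_t+\frac12 .
\end{equation}

\smallskip\noindent\textbf{Step 2: a reduced game.}
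Call a round $t\in(n,H]$ \emph{informed} if $I_{t-n}=\dots=I_{t-1}$. Call it an \emph{informed switch} if moreover $I_t\ne I_{t-1}$. Each informed switch ends a run of at least $n$ equal actions, so there are at most $H/n$ of them.

In the reduced game, the learner sees $Y_{t,I_t}$ after each round and is told $U_{t,I_{t-1}}$ just before each informed round. Any algorithm for the original game can be simulated in the reduced one. Indeed, fewer than $n$ shares of a bit are uniform and independent of everything else, so she can generate them herself. She needs an $n$th share only when she is told the bit, and then she can compute it.

Let $P_i$ be the law of the first $H$ rounds of the reduced game under hypothesis $i$. Note that the variables of round $t$ are independent of everything the learner has seen about earlier rounds.

\smallskip\noindent\textbf{Step 3: information.}
We bound $\sum_i\KL(P_0\|P_i)$ by the chain rule.

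The first observation concerning round $t$ is $U_{t,I_{t-1}}$ if the round is informed, and $Y_{t,I_t}$ otherwise. It is a fair bit under $P_0$. Under $P_i$ it is fair unless it concerns arm $i$, in which case its mean is within $\varepsilon/2$ of $1/2$. Summed over $i$, it contributes at most $-\frac12\log(1-\varepsilon^2)\le\varepsilon^2$.

An informed round has a second observation $Y_{t,j}$, where $j=I_t$, made after seeing $U_{t,k}$, where $k=I_{t-1}$. If $j=k$, it reveals only $\nu_t$ and contributes nothing. If $j\ne k$, only the hypotheses $i\in\{j,k\}$ contribute. Let $p_i$ be the probability under hypothesis $i$ that $Y_{t,j}\ne U_{t,k}$, given $U_{t,k}$. In both cases (i) and (ii), $p_0\in[1/n,2/n]$. Moreover,
\begin{equation}\label{eq:post}
P_i(g_t=1\mid U_{t,k})\le2\varepsilon ,
\end{equation}
since this probability is $\varepsilon$ for $k\ne i$, and is $0$ or $2\varepsilon/(1+\varepsilon)$ for $k=i$. Given $g_t=0$, hypotheses $i$ and $0$ coincide. Hence $|p_i-p_0|\le2\varepsilon$ and
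\[
p_i(1-p_i)\ge(1-2\varepsilon)^2p_0(1-p_0)\ge\frac1{2n}.
\]
The divergence is therefore at most $(p_i-p_0)^2/(p_i(1-p_i))\le8n\varepsilon^2$. Altogether,
\[
\sum_{i=1}^K\KL(P_0\|P_i)\le\varepsilon^2H+2\cdot8n\varepsilon^2\cdot\frac Hn=17\varepsilon^2H\le\frac K8 .
\]
Now draw the hypothesis $i\in[K]$ uniformly. By Lemma~\ref{lem:test}, the expected number of rounds $t\le H$ with $I_t\ne i$ is at least $H/4$.

\smallskip\noindent\textbf{Step 4: regret.}
Let $\widetilde I_t=I_{t-1}$ in informed rounds and $\widetilde I_t=I_t$ otherwise. This arm is chosen before any variable of round $t$ is seen. Therefore
\[
\E_i\bigl[Y_{t,\widetilde I_t}-Y_{t,i}\bigr]=(1-2b)\frac\varepsilon2\,P_i(\widetilde I_t\ne i).
\]
The arms $I_t$ and $\widetilde I_t$ differ only at informed switches. At such a switch from $k$ to $j$, we have $Y_{t,j}=Y_{t,k}$ unless $U_{t,j}\ne U_{t,k}$. By \eqref{eq:post}, the latter has conditional probability at most $2a+2\varepsilon$. Averaging over $i$ and using $n\ge100$ gives
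\[
\E\sum_{t\le H}(Y_{t,I_t}-Y_{t,i})
\ge0.49\,\varepsilon\Bigl(\frac H4-\frac Hn\Bigr)-(2a+2\varepsilon)\frac Hn
\ge\frac{\sqrt{KH}}{144}-\frac{2aH}n
\ge\frac{\sqrt{KH}}{288}.
\]
The last step uses $H\le10^{-6}n^4K$ in case (i), and $a=0$ in case (ii). The expected regret for the true losses is thus at least $\sqrt{KH}/576-10^{-3}$.

In case (i), \eqref{eq:errbudget} always gives $\Err(M)\le E$. In case (ii), it does so unless $\sum_t\nu_t>E$. This sum has mean at most $E/6$, so by Chernoff's bound the exception has probability at most $2^{-E}$. Since $E>n^3\ge10^6$, it contributes at most $H2^{-E}\le E^22^{-E}\le10^{-3}$ to the expected regret. As $\sqrt{KH}\ge2$, some loss sequence with $\Err(M)\le E$ has regret at least $(\frac1{576}-\frac1{1000})\sqrt{KH}$.
\end{proof}

\section{Stable Forecasters: Memory at an Additive Cost}\label{sec:stable}

The forecaster of Section~\ref{sec:lower} is destroyed by a single wrong input. Most forecasters in use are not. We say that $M$ has \emph{gain at most $G$} if, for every arm $i$ and all $y,y'\in[0,1]^T$,
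\begin{equation}\label{eq:gain}
\sum_{t>n}\bigl(M_{t,i}(y_{t-n},\dots,y_{t-1})-M_{t,i}(y'_{t-n},\dots,y'_{t-1})\bigr)^2\le G^2\|y-y'\|_2^2 .
\end{equation}
If each $M_{t,i}$ is $\alpha_k$-Lipschitz in the loss from $k$ rounds ago, then Young's convolution inequality gives \eqref{eq:gain} with $G=\sum_k\alpha_k$. Thus $G=1$ for moving averages and for the seasonal forecast $\ell_{t-n}$. Linear extrapolation, $2\ell_{t-1}-\ell_{t-2}$ clipped to $[0,1]$, has $G=3$.

With a stable forecaster, the learner can compare two arms in every round and feed the mixed observations to the forecaster. The damage is proportional to the distance between the arms, and the exploit mode already pays for that. Using every round also introduces covariances between different rounds, which a second exploit mode cancels.

Algorithm~\ref{alg:stable} uses exponential weights with $d=n$, one audited block being one target. Let $\widehat M$ be the weighted average of the forecasters at the start of the trial, and let $\widehat m_t$ be its forecasts on the true losses. Put $\Gamma\triangleq(1+G)^2$.

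\begin{algorithm}[H]
\caption{Trial for forecasters with gain at most $G$}\label{alg:stable}
Independently draw $I\sim x$, $J\sim x$, a uniform $\tau\in B$, fair signs $(s_t)_{t\in B}$, and one of four modes uniformly\;
Unless stated otherwise, play $I$ throughout $B^-\cup B$, set $Z=W=0$, and leave the weights unchanged\;
\textbf{Measure:} play $J$ in each $t\in B$ with $s_t=1$, and set $Z=8\sum_{t\in B}s_t(c_t-b_t)$, where $b_t=\widehat M_{t,I}(c_{t-n},\dots,c_{t-1})$\;
\textbf{Exploit forecasts:} play $J$ in round $\tau$ with probability $\gamma\widehat m_{\tau,I}$, where $\gamma=6656\,\Gamma n\eta$\;
\textbf{Exploit persistence:} in each $t\in B$ with $s_t=1$, play $J$ with probability $\gamma'\sum_{r\in B:\,r<t,\,s_r=-1}c_r$, where $\gamma'=3328\,\eta$\;
\textbf{Audit:} set $W=4992\,\Gamma\sum_{t\in B}(\ell_{t,I}-\widehat m_{t,I})^2$ and update the weights with the target $(\ell_{t,I})_{t\in B}$\;
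Return $(J,Z,W)$\;
\end{algorithm}

\begin{theorem}\label{thm:stable}
Let every forecaster in $\mathcal M$ have memory $n$ and gain at most $G$. Run the phases of Theorem~\ref{thm:upper} with the trial of Algorithm~\ref{alg:stable} and $\eta_0=1/(6656\,\Gamma n)$. For every oblivious loss sequence and every $M\in\mathcal M$,
\[
\Reg_T\le\order\Bigl((1+G)^2nK\log T+(1+G)\sqrt{K\log T\,\bigl(\Err(M)+n\log(1/\pi(M))\bigr)}\Bigr).
\]
\end{theorem}

For bounded $G$, the dependence on $\Err(M)$ is the same as in the bound of \citet{wei2018}, where the forecasts are given to the learner. It is optimal up to $\sqrt{\log T}$ by Section~\ref{sec:setting}.

\subsection{Analysis of Algorithm~\ref{alg:stable}}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
We check validity for $\eta\le\eta_0$. We have $\gamma\le1$, $\gamma'n\le1$, $|Z|\le8n$ and $W\le4992\,\Gamma n$. So the trial is well defined and (V3) holds. Define $\Phi$ and $C$ by \eqref{eq:PhiC}, and let
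\[
V\triangleq\sum_{t\in B}\Var_x(\ell_t),\qquad C'\triangleq\sum_{r,t\in B:\,r<t}\Cov_x(\ell_r,\ell_t).
\]
Since $\Var_x(\ell_t)=\Var_x(\ell_t-\widehat m_t)+2\Cov_x(\widehat m_t,\ell_t)-\Var_x(\widehat m_t)$, we have $V\le\Phi+2C$.

Put $d_t=\ell_{t,J}-\ell_{t,I}$ and $\mu_t=(\ell_{t,I}+\ell_{t,J})/2$. In the measure mode $c_t=\mu_t+s_td_t/2$, so
\begin{equation}\label{eq:mart}
\frac Z4=\sum_{t\in B}d_t+2\sum_{t\in B}s_t(\mu_t-b_t).
\end{equation}
Given $I$ and $J$, the baseline $b_t$ depends only on earlier signs. The last sum is therefore a sum of martingale differences, which proves (V1).

By the triangle inequality, $\widehat M$ has gain at most $G$. Apply \eqref{eq:gain} to the losses of arm $I$, and to the same sequence with $c_t$ substituted on $B$. With norms taken over $t\in B$, this gives $\|b-\widehat m_{\cdot,I}\|_2\le G\|d\|_2$. Hence
\[
\|\mu-b\|_2\le\bigl(\tfrac12+G\bigr)\|d\|_2+\|\ell_{\cdot,I}-\widehat m_{\cdot,I}\|_2 .
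\]
We have $\E\|d\|_2^2=2V$ and $\E(\sum_td_t)^2=2V+4C'$. The measure mode has probability $1/4$, so \eqref{eq:mart} yields
\begin{align*}
\E Z^2&\le4\bigl(2V+4C'+4(1+2G)^2V+8\Phi\bigr)\\
&\le16C'+64\,\Gamma V+32\Phi
\le16C'+128\,\Gamma C+96\,\Gamma\Phi .
\end{align*}

The measure and audit modes have zero expected excess loss. The first exploit mode has $-\gamma C/n$, as in \eqref{eq:exploit}. In the second, $c_r=\ell_{r,I}$ whenever $s_r=-1$, so the expected excess loss is
\[
\frac{\gamma'}4\sum_{r,t\in B:\,r<t}\E\bigl[\ell_{r,I}(\ell_{t,J}-\ell_{t,I})\bigr]=-\frac{\gamma'C'}4 .
\]
Thus $\E X=-1664\,\eta\Gamma C-208\,\eta C'$, and
\[
\E X+13\eta\,\E Z^2\le1248\,\eta\Gamma\Phi=\eta\,\E W .
\]
This is (V2). By \eqref{eq:ew}, the reports of a phase sum to at most $\overline W=4992\,\Gamma(\Err(M)+2n\log(1/\pi(M)))$. The argument for \eqref{eq:doubling} now gives the theorem.
\end{proof}

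\section{Joint Forecasters: a Transition at Lipschitz Constant One}\label{sec:joint}

A \emph{joint forecaster} with memory $n<T$ predicts $m_t=M_t(\ell_{t-n},\dots,\ell_{t-1})\in[0,1]^K$. It is \emph{$L$-Lipschitz} if every $M_t$ is $L$-Lipschitz for the maximum norms. Its error $\Err(M)$ is defined as before. Consider the minimax regret over sequences with $\Err(M)\le E$, when $M$ and $E$ are known. Let $\mathsf V_L$ be its supremum over $L$-Lipschitz joint forecasters.

\begin{theorem}\label{thm:joint}
Let $1\le E\le T$.
\begin{enumerate}
\item[(a)] If $L<1$, then $\mathsf V_L\le\order\bigl(K\log T+\frac n{1-L}\sqrt{K(E+n)\log T}\bigr)$.
\item[(b)] $\mathsf V_1\le\order\bigl(K\sqrt n\,(TE)^{1/4}\log T\bigr)$. If $K\ge4$ and $T\ge9K^2$, then $\mathsf V_1\ge\Omega\bigl(\sqrt K\,(TE)^{1/4}\bigr)$.
\item[(c)] Let $L>1$ and $h=1+\lceil\log T/\log L\rceil$. If $K\ge4$ and $T\ge K(h+1)$, then $\mathsf V_L\ge\Omega(\sqrt{KT/h})$.
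\end{enumerate}
The lower bounds hold for forecasters of memory one that are affine up to clipping.
\end{theorem}

\begin{proof}[Proof of the upper bounds]
We use the following result of \citet[Theorem~7]{wei2018}. Given $\eta\le1/162$ and hints $\widehat m_t\in[0,1]^K$ computed from past observations, optimistic log-barrier mirror descent has regret $\order(\Lambda/\eta+\eta\,\E\sum_t(c_t-\widehat m_{t,I_t})^2)$. So a known, sure bound $S$ on this sum gives regret $\order(\Lambda+\sqrt{\Lambda S})$. Write $\epsilon_t=\|\ell_t-m_t\|_\infty$ for $t>n$.

For (a), set $\widehat m_t=0$ and $\epsilon_t=1$ for $t\le n$, and afterwards run $M$ on its own outputs. By induction, $\|\ell_t-\widehat m_t\|_\infty\le\sum_{s\le t}L^{\lceil(t-s)/n\rceil}\epsilon_s$. Young's inequality then allows $S=n^2(E+n)/(1-L)^2$.

For (b), let $P=\sum_{t>n}\epsilon_t\le\sqrt{TE}$. An \emph{expert} chooses a time $s\in\{n+1,\dots,T+1\}$ and values in $\{0,\frac1T,\dots,1\}$ for all losses of rounds $s-n,\dots,s-1$. It predicts these values in these rounds and zero in earlier rounds. From round $s$ on, it runs $M$ on its own predictions. There are $N\le T(T+1)^{nK}$ experts. The expert that rounds the true losses has error at most $1/T+\sum_{r=s}^t\epsilon_r$ in each round $t\ge s-n$, because $L=1$.

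Fix a scale $\rho=2^{-k}$ with $1\le k\le\lfloor\log_2T\rfloor$. Partition $[T]$ greedily, starting with $s=n+1$. At the first $t$ with $\sum_{r=s}^t\epsilon_r>\rho$, begin a new interval and reset $s=t+1$. There are at most $1+P/\rho$ intervals, and on each of them some expert is always within $2\rho$ of the losses.

At scale $\rho$, keep a set of experts and predict each arm by their median. After each round, delete the experts whose prediction for $I_t$ missed $c_t$ by more than $2\rho$. If none remain, restart with all experts. Call it a \emph{mistake} when the median misses by more than $2\rho$. A mistake deletes at least half of the set. A run that empties the set cannot lie inside one interval. So this scale makes at most $(1+P/\rho)(1+\log_2N)$ mistakes.

To form $\widehat m_{t,i}$, start with $[0,1]$ and go through the scales from coarse to fine. At scale $\rho$, intersect the current interval with the interval of radius $2\rho$ around the median, unless the result would be empty. Output any remaining point. If the coarsest scale with a mistake in round $t$ is $\rho$, then $|c_t-\widehat m_{t,I_t}|\le8\rho$. If there is none, the error is at most $8/T$. Hence
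\[
\sum_t(c_t-\widehat m_{t,I_t})^2\le\frac{64}T+64(1+\log_2N)\sum_\rho(\rho^2+P\rho)\le\order\bigl(nK\sqrt{TE}\log T\bigr),
\]
which gives the upper bound in (b).
\end{proof}

\begin{proof}[Proof of the lower bounds]
The adversary writes future losses gradually into arms that are too expensive to read. Take $k=\lfloor K/2\rfloor$ \emph{cheap arms} and $k$ \emph{registers}, duplicating one register if $K$ is odd. For (b), set $h=\lceil\sqrt{T/E}\rceil$. Use $H=\lfloor T/(h+1)\rfloor$ epochs of $h+1$ rounds, followed by zero losses and zero forecasts. The assumptions give $H\ge k$.

Each epoch draws a fresh vector $Y\in\{0,1\}^k$ from the standard instance with $H$ rounds. Let $i_*$ be its best arm and $\varepsilon$ its parameter.
\begin{itemize}
\item In round $p\le h$ of the epoch, the cheap arms have loss and forecast $0$. Register $i$ has loss $\frac12+\lambda_pY_i/4$, where $0=\lambda_0\le\dots\le\lambda_h=1$. Its forecast is $\frac12+L(y-\frac12)$, where $y$ is its previous loss.
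\item In the last round, the registers have loss and forecast $\frac12$. Cheap arm $i$ has loss $Y_i/4$. Its forecast is the previous loss of register $i$ minus $\frac12$.
\end{itemize}
Forecasts are clipped to $[0,1]$. This forecaster is $L$-Lipschitz, and its error per epoch is at most $\sum_{p=1}^h(\lambda_p-L\lambda_{p-1})^2$. For (b), take $\lambda_p=p/h$, so that $\Err(M)\le T/h^2\le E$. For (c), take $\lambda_p=L^{p-h}$ for $p\ge1$, so that $\Err(M)\le TL^{2-2h}\le1$.

Say that the learner \emph{samples} $i$ in an epoch when she first plays either register $i$ or, in the last round, cheap arm $i$. We reveal $Y_i$ to her at that moment, and she learns nothing else. Every epoch contains a sample, and her first $H$ samples form a play of the standard instance. So in expectation she takes at least $H/4$ samples of indices other than $i_*$.

An epoch with $r\ge1$ register plays has at most $r+1$ samples, and its regret to cheap arm $i_*$ is at least $r/2-1/4\ge(r+1)/8$. Whether an epoch has no register play, and which arm is then played last, are decided independently of its vector $Y$. Such an epoch has expected regret $\varepsilon/8$ if that arm is not $i_*$, and $0$ otherwise. The total expected regret is therefore at least $\varepsilon H/32=\Omega(\sqrt{KH})$. Finally, $H=\Omega(\sqrt{TE})$ in (b) and $H=\Omega(T/h)$ in (c).
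\end{proof}

\section{Conclusion}

The second-order path-length bound is one case of a general fact. Against oblivious losses, a bandit learner can profit from any finite-memory forecaster of each arm's own losses, although she never knows the forecast vector. The minimax regret is $\widetilde\Theta(\min\{\sqrt{KT},\,n^2K+\sqrt{nKE}\})$, and stability removes the memory from the leading term. Once forecasts may read other arms, a polynomial dependence on the horizon returns at Lipschitz constant one.

Some gaps remain. We do not know the optimal dependence on $G$, or the optimal additive term, in Theorem~\ref{thm:stable}. The two bounds in Theorem~\ref{thm:joint}(b) differ by a factor $\sqrt{nK}\log T$. Our lower bounds concern the worst forecaster in each class, and it would be valuable to characterize the regret attainable with a given forecaster.

\end{document}
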